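\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\setlist[enumerate]{label=(\roman*)}

\begin{document}

\title{Research Joint Ventures with Outsiders:\\ When Cooperation Can Shut Down Innovation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Brunner, Letina and Schmutzler (2024) show that soft competition, or costly external finance combined with a large enough budget, lets a research joint venture (RJV) raise innovation. This paper determines how far that conclusion extends when some firms stay outside the RJV. Firms are symmetric, and those acting alone must borrow. Suppose that escaping competition is strictly more valuable than catching up. For suitable project costs and budgets, a profitable RJV can then cut the innovation probability from almost one (in every pure equilibrium without it) to almost zero (in every equilibrium with it). This is possible if and only if a lone innovator gains more than the RJV would, the RJV gains more from matching an outsider than from leading, and the interest rate is at least the threshold above which those authors find that RJVs can help. With convex project costs, at least half of the competitive innovation probability survives, and this bound is sharp for large RJVs. Soft competition guarantees an innovation-enhancing equilibrium with one RJV, or with two RJVs that cover the industry. With three RJVs, innovation can almost vanish even under soft competition.
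\end{abstract}

\noindent\textbf{JEL Codes:} L13, L24, L41, O31

\noindent\textbf{Keywords:} Innovation, Research Joint Ventures, Financial Constraints, Project Choice, Deterrence, Safe Harbors

\newpage
\section{Introduction}

A research joint venture (RJV) rarely includes a whole industry. The alliances that carmakers have formed to develop electric vehicles, for instance, have a handful of members each, and other producers pursue their own research. Competition policy takes comfort from such outsiders. The European Union exempts many R\&D agreements between competitors whose combined market share is at most 25\%.\footnote{See Commission Regulation (EU) 2023/1066, which also imposes further conditions.} There is a natural argument for this leniency: If a small RJV drops a worthwhile project, some other firm will pick it up.

Brunner, Letina and Schmutzler (2024), henceforth BLS, provide a framework in which this argument can be examined. Their firms choose portfolios of research projects, and they pay an interest rate $\rho$ on spending in excess of their budgets. In a duopoly, an RJV raises the innovation probability in two cases. Either competition is soft, or the budget is large enough and $\rho$ exceeds a threshold $\bar\rho$. BLS obtain analogous results for an industry-wide RJV of three firms and for two equal RJVs among four firms. They also find profitable RJVs that lower innovation, but the reduction in their construction is small. In every case they consider, all independent decision makers have the same size.

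This paper keeps their assumptions on profits, costs and finance, and allows for any number of firms and for RJVs of any size. I first show that both sufficient conditions of BLS carry over to an RJV that faces outsiders, in the sense that some equilibrium has more innovation than any equilibrium under R\&D competition.

The central result concerns what can happen otherwise. Fix the product market, the size of the RJV and the interest rate, and assume that escaping competition is strictly more valuable than catching up. Ask whether there are project costs and budgets for which the innovation probability is close to one in the pure equilibria under R\&D competition, but close to zero in \emph{every} equilibrium with the RJV. The answer is yes if and only if three conditions hold. First, a lone innovator gains more than the members of the RJV gain by innovating together. Second, the RJV is \emph{defensive}: It gains more from matching a successful outsider than from being the only successful party. Third, $\rho\geq\bar\rho$. Thus, the financing conditions that allow an RJV to raise innovation are also those that allow a defensive RJV to suppress almost all research in the industry. The members profit from doing so.

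The reason is that a defensive RJV wants to work on the same projects as the outsiders, whereas outsiders want to work alone. When a project is only just profitable for an outsider, a little duplication by the RJV removes that profit. Outsiders must in turn invest so little that the RJV does not find further duplication worthwhile. Pooling budgets gives the RJV cheaper funds at the margin than the outsiders have, so that it reacts to smaller outside efforts. If $\rho\geq\bar\rho$, it can react to almost any effort at all. No commitment, repeated interaction or product market collusion is involved.

The three conditions can hold in familiar markets, including linear Cournot competition, for RJVs with arbitrarily small market shares. In a market with a regulated price, five out of 25 firms and an interest rate of 20\% suffice.

Three further results complete the analysis. First, I derive a lower bound on innovation that holds in every equilibrium as long as one outsider remains. For every cost function, this bound is approached by large RJVs in suitable product markets, however many outsiders there are. For convex costs, it guarantees half of the competitive innovation probability. Second, an example with a two-firm RJV shows that the proportional loss can be almost complete even relative to the worst mixed equilibrium under R\&D competition. Third, the soft-competition result of BLS extends to any two RJVs that cover the industry, but not to three. I construct an industry in which competition is soft for groups of every size, and in which three RJVs nevertheless reduce innovation from almost one to almost zero.

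These are worst-case results. The near-complete losses require a large mass of projects that are only just profitable for a single firm, and I do not claim that this is typical. The results show what can be guaranteed by an authority that knows market structure and financing conditions, but not the costs of individual projects.

Section 2 reviews related work, and Section 3 sets up the model. Section 4 contains the central result and the market examples. Section 5 deals with general cost functions, equilibrium selection and multiple RJVs. Section 6 offers concluding remarks. Proofs are in the appendix.

\section{Relation to the Literature}

\textbf{Project choice:} The model is due to BLS, who build on Letina (2016). Their Proposition 1 and their extensions to three and four firms are the closest earlier results. Nothing below contradicts them, since they do not consider outsiders or RJVs of unequal size. Letina, Schmutzler and Seibel (2024) study project choice and duplication by an incumbent and an entrant, whose incentives differ from the outset. Here firms are symmetric, and the RJV creates the asymmetry, both in the value of success and in the cost of funds.

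\textbf{RJVs with non-members:} The classical theory of Katz (1986), d'Aspremont and Jacquemin (1988) and Kamien, Muller and Zang (1992) has one-dimensional effort and emphasizes spillovers. In that tradition, Poyago-Theotoky (1995) analyzes an RJV that competes with outsiders, and Kamien and Zang (1993) analyze competing RJVs. Duso, R\"oller and Seldeslachts (2014) and Sovinsky (2022) give evidence that RJVs facilitate product market collusion, which is a different source of harm.

\textbf{Deterrence through duplication:} Several ingredients of the mechanism are known. The distinction between innovating to get ahead and innovating to avoid falling behind appears in Beath, Katsoulacos and Ulph (1989). In Cabral (2002), a leader wants its research to be correlated with that of the laggard, who wants the opposite. Wiethaus (2005) and Motta and Shelegia (2021) show that an incumbent's ability to imitate can discourage or redirect an entrant's R\&D. The way in which each side's intensity is pinned down by the other side's indifference is familiar from inspection games (Avenhaus, von Stengel and Zamir, 2002). Mixed equilibria of entry games can also leave a profitable opportunity unused (Dixit and Shapiro, 1986), but they coexist with pure equilibria in which it is taken.

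The contribution of this paper is to characterize when an RJV can eliminate all equilibria with substantial innovation, to identify the role of financial constraints in this, and to bound the loss. I am not aware of earlier results of this kind.

\section{Model}

There are $n\geq3$ symmetric firms and a set of projects $[0,1)$. Exactly one project is correct, and its location is uniformly distributed. Project $\theta$ costs $C(\theta)$. Throughout, a \emph{cost function} is differentiable and strictly increasing, with $C(0)=0$ and $C(\theta)\to\infty$ as $\theta\to1$. Let $K(\theta)=\int_0^\theta C(t)\,dt$.

When $j$ firms have the innovation, each of them earns $\pi_I(j)$ in the product market, and each other firm earns $\pi_0(j)$. The value of being the $j$th firm with the innovation is
\[
d_j=\pi_I(j)-\pi_0(j-1),\qquad j=1,\dots,n.
\]
In particular, $d_1$ is the value of escaping competition, and $d_2$ is the value of catching up with one rival.

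\begin{assumption}[Regularity of profits]\label{A1}
(i) Profits are non-negative. (ii) $\pi_I(n)\geq\pi_0(0)$. (iii) $\pi_I$ and $\pi_0$ are non-increasing. (iv) $d_1\geq d_2\geq\dots\geq d_n>0$.
\end{assumption}

Every firm has a budget $B$ and can borrow at the rate $\rho>0$. Write $c(\theta)=(1+\rho)C(\theta)$ for the cost of an externally financed project, and define $\theta_j$ by $c(\theta_j)=d_j$.

\begin{assumption}\label{A2}
$0<B<K(\theta_n)$.
\end{assumption}

These are the $n$-firm versions of Assumptions 1 and 2 of BLS. They are maintained throughout, and all examples satisfy them.

The firms are partitioned into \emph{units}. A unit with one member is an \emph{outsider}, and a larger unit is an RJV. Under \emph{R\&D competition}, all units are outsiders. The $k_s$ members of unit $s$ pool their budgets, share any discovery and choose research to maximize their joint payoff. They remain competitors in the product market. If $j$ firms outside a unit of size $k$ innovate, a discovery is worth
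\[
G_k(j)=k\,[\pi_I(j+k)-\pi_0(j)]\geq0
\]
to that unit. Note that $G_1(j)=d_{j+1}$.

Units simultaneously choose measurable strategies $r_s:[0,1)\to[0,1]$. If $\theta$ is correct, unit $s$ succeeds with probability $r_s(\theta)$, independently of other units. The unit is \emph{active} at $\theta$ if $r_s(\theta)>0$, and it spends $x_s=\int_0^1r_s(\theta)C(\theta)\,d\theta$. Let $J_s(\theta)$ be the random number of firms outside $s$ that innovate if $\theta$ is correct, and let $g_s(\theta)=\mathbb E\,G_{k_s}(J_s(\theta))$ be the unit's expected \emph{gain}. Its payoff is
\[
\int_0^1\Big[k_s\,\mathbb E\,\pi_0(J_s(\theta))+r_s(\theta)g_s(\theta)\Big]d\theta-x_s-\rho\max\{x_s-k_sB,0\}.
\]
The \emph{coverage} of project $\theta$ is $1-\prod_s(1-r_s(\theta))$. The \emph{innovation probability} $P$ is the integral of the coverage.

A strategy is \emph{pure} if it takes only the values 0 and 1. BLS use pure strategies, and they allow partial investment in the first version of their paper (Brunner, Letina and Schmutzler, 2022). Partial investment is needed here because pure equilibria may not exist. By Lemma \ref{L1}(iv), all statements about every equilibrium also apply if units instead randomize over pure strategies.

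\section{Effects of an RJV with Outsiders}

\subsection{Equilibrium Conditions and R\&D Competition}

Financing is the only link between projects. For a vector $\lambda$ of marginal costs of funds, define the \emph{project game} at $(\theta,\lambda)$ as follows. Each unit either stays out and receives zero, or invests and receives $G_{k_s}(j)-\lambda_sC(\theta)$, where $j$ is the total size of the other units that invest.

\begin{lemma}[Characterization of equilibria]\label{L1} $ $
\begin{enumerate}
\item A profile $r$ is an equilibrium if and only if there are $\lambda_s\in[1,1+\rho]$ with
\begin{equation}\label{eq:lambda}
\lambda_s=1\ \text{ if }x_s<k_sB,\qquad \lambda_s=1+\rho\ \text{ if }x_s>k_sB,
\end{equation}
such that $r(\theta)$ is a (possibly mixed) equilibrium of the project game at $(\theta,\lambda)$ for almost all $\theta$.
\item In equilibrium, each outsider has $\lambda_s=1+\rho$ and is inactive at almost all $\theta>\theta_1$. If there is an outsider, every pure equilibrium has $P\geq\theta_1$.
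\item Under R\&D competition, pure equilibria exist, all of them have $P=\theta_1$, and no equilibrium has $P>\theta_1$.
\item In any equilibrium in lotteries over pure strategies, the investment probabilities form an equilibrium with the same innovation probability and payoffs.
\end{enumerate}
\end{lemma}

Hence $\theta_1$ is the competitive benchmark, as in BLS. Part (ii) formalizes the argument for leniency: In a pure equilibrium, outsiders leave no profitable project unexplored. The argument fails when the RJV leaves no pure equilibrium.

The next lemma assembles equilibria from project games. Let $\Lambda$ be the set of vectors with $\lambda_s\in[1,1+\rho]$ for RJVs and $\lambda_s=1+\rho$ for outsiders.

\begin{lemma}[Existence]\label{L2}
Let $f:[0,1)\times\Lambda\to[0,1]$ be Borel in $\theta$ and lower semicontinuous in $\lambda$. Suppose that the project game at each $(\theta,\lambda)$ has an equilibrium with coverage at least $f(\theta,\lambda)$. Then there is an equilibrium, with marginal costs of funds $\lambda\in\Lambda$, whose coverage is at least $f(\theta,\lambda)$ for almost all $\theta$. In particular, taking $f=0$, an equilibrium always exists.
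\end{lemma}

\subsection{Project Choice of the RJV and the Outsiders}

In the remainder of Section 4, there is one RJV $v$ of size $k$, with $2\leq k<n$, and there are $n-k$ outsiders. Define
\[
V=G_k(0),\qquad D=G_k(1),\qquad \bar\rho=\frac{d_1}{V}-1,\qquad \bar B(\rho)=\frac{K(\theta_1)}{k},
\]
with $\bar\rho=\infty$ if $V=0$. Thus $V$ is the value to the RJV of leading, and $D$ is the value of matching one outsider. For $n=k=2$, the formulas for $\bar\rho$ and $\bar B(\rho)$ are those of BLS.

\begin{definition}
Competition is \textbf{soft} for a group of $j$ firms if $G_j(0)>d_1$. The RJV is \textbf{defensive} if $D>V$.
\end{definition}

The first notion reduces to that of BLS in a duopoly. The second is equivalent to
\begin{equation}\label{eq:def}
\pi_0(0)-\pi_0(1)>\pi_I(k)-\pi_I(k+1).
\end{equation}
In words, the first innovator hurts a laggard more than the $(k+1)$th innovator hurts the other $k$. Assumption \ref{A1}(iv) excludes this for $k=1$, but not for $k\geq2$.

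\begin{lemma}[Project games with one RJV]\label{L3}
Fix $\theta$ and $\lambda\in\Lambda$.
\begin{enumerate}
\item If $\lambda_vC(\theta)\leq V$, the project game has an equilibrium with coverage one.
\item If $\theta<\theta_1$, then the project game has an equilibrium with coverage one, or else $D>V$ and it has an equilibrium in which only the RJV and one outsider are active. Their respective intensities $q,p\in(0,1)$ satisfy
\begin{equation}\label{eq:mix}
d_1-q(d_1-d_{k+1})=c(\theta),\qquad V+p(D-V)=\lambda_vC(\theta).
\end{equation}
\end{enumerate}
\end{lemma}

The two equations in \eqref{eq:mix} describe the mechanism. The RJV invests just enough to remove the outsider's profit. The outsider invests just enough to make duplication break even for the RJV. Cheaper funds for the RJV therefore leave the RJV's own intensity unchanged, and they \emph{reduce} the outsider's intensity.

\subsection{R\&D Competition vs.\ Partial Cooperation}

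Let $P^*$ be the supremum of the innovation probability over all equilibria with the RJV. Using $P^*$ resolves any multiplicity in favor of the RJV. I begin with the part of the analysis of BLS that survives.

\begin{proposition}[Innovation-enhancing and harmless RJVs]\label{P1} $ $
\begin{enumerate}
\item If $V>d_1$, or if $\rho>\bar\rho$ and $B>\bar B(\rho)$, then $P^*>\theta_1$.
\item If $V\geq\min\{d_1,D\}$, then $P^*\geq\theta_1$.
\end{enumerate}
\end{proposition}

Part (ii) identifies a real benefit of outsiders. If the RJV is not defensive, some equilibrium preserves the competitive innovation probability, however intense competition is.

To describe the remaining case, fix $n$, $k$, the profit functions and $\rho$, and let
\[
W(\rho)=\inf_{C,B}\ \frac{P^*}{\theta_1}.
\]
The infimum is over all cost functions and all budgets that satisfy Assumption \ref{A2}. This is the fraction of competitive innovation that can be guaranteed without knowledge of project costs and budgets.

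\begin{proposition}[Collapse of innovation]\label{P2}
Suppose that $d_1>d_2$.
\begin{enumerate}
\item The following statements are equivalent.
\begin{enumerate}[label=(\alph*)]
\item $V<\min\{d_1,D\}$ and $\rho\geq\bar\rho$.
\item $W(\rho)=0$.
\item For every $\varepsilon>0$, there are a cost function and a budget such that $\theta_1>1-\varepsilon$ and every equilibrium with the RJV has $P<\varepsilon$. Moreover, the members' joint payoff is strictly higher in every equilibrium with the RJV than in every pure equilibrium under R\&D competition.
\end{enumerate}
\item Suppose that $V<\min\{d_1,D\}$, and let $Z=\max\{d_1/(1+\rho)-V,\,0\}$. Then
\[
\min\left\{1,\ \frac{Z}{D-V+(d_1-d_{k+1})/(1+\rho)}\right\}\ \leq\ W(\rho)\ \leq\ \frac{Z}{D-V}.
\]
\end{enumerate}
\end{proposition}

In the case covered by (ii), the guarantee is positive below $\bar\rho$. It vanishes at a linear rate as $\rho$ approaches $\bar\rho$, and it is zero from there on. Since $V<d_1$ means $\bar\rho>0$, a collapse in a given product market requires a sufficiently large financial friction.

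The construction behind (c) has a few cheap projects and many expensive ones, with $c(\theta)$ just below $d_1$. Each outsider exhausts its budget on the cheap projects. The RJV pays for these only once, so it has some internal funds left. On the expensive projects, a very small $q$ satisfies the first equation in \eqref{eq:mix}. The second equation gives a very small $p$ if $\lambda_v$ is close to $(1+\rho)V/d_1$. This is a possible marginal cost of funds exactly when it is at least one, that is, when $\rho\geq\bar\rho$.

The marginal cost of funds cannot be much higher than this value. Otherwise the RJV would use its spare funds only for duplication, which costs so little that funds would be left over. If the marginal cost is lower, the RJV may pursue expensive projects by itself. But it is unwilling to borrow for them, and its spare funds cover very few. Thus, the savings from avoiding duplication among members suffice to deter the outsiders from almost all projects, although they are too small to replace the outsiders' research.

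The RJV is profitable because, under R\&D competition, the investor barely breaks even on an expensive project, while its success hurts all other firms. In the construction, the RJV turns an almost certain innovation by one firm into almost no innovation. For small $\varepsilon$, consumers therefore lose whenever they benefit from innovation by a single firm.

\subsection{Examples}

\subsubsection{A Regulated Price}

Suppose that price and total demand are fixed, and that demand is split equally among the firms with the best product. Normalizing industry profit to one gives $\pi_0(0)=1/n$, as well as $\pi_I(j)=1/j$ and $\pi_0(j)=0$ for $j\geq1$. Then $d_1=1-1/n$ and $d_j=1/j$ for $j\geq2$, so Assumption \ref{A1} holds with $d_1>d_2$. Moreover, $V=1-k/n<d_1$ and $D=k/(k+1)$.

\begin{corollary}
With a regulated price, $W(\rho)=0$ if and only if $n<k(k+1)$ and $\rho\geq(k-1)/(n-k)$.
\end{corollary}

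For $n=k^2$, the market share of the RJV and the critical interest rate both equal $1/k$. They can therefore be arbitrarily small at the same time.

\subsubsection{Cournot Competition}

Let inverse demand be $3-Q$, and let the innovation reduce marginal cost from 1 to 0. A single innovator does not drive its rivals out of the market, but two innovators do. Hence
\[
\pi_0(0)=\frac{4}{(n+1)^2},\qquad \pi_0(1)=\frac{1}{(n+1)^2},\qquad \pi_I(1)=\frac{(n+2)^2}{(n+1)^2},
\]
while $\pi_0(j)=0$ and $\pi_I(j)=9/(j+1)^2$ for $j\geq2$. Assumption \ref{A1} holds, with $d_1>1>d_2\geq15/16$ and $d_j=9/(j+1)^2$ for $j\geq3$. Condition \eqref{eq:def} becomes
\begin{equation}\label{eq:cournot}
(k+1)^2(k+2)^2>3(2k+3)(n+1)^2.
\end{equation}
As $n\geq k+1$, this requires $k\geq6$, and then $V<D<9k/(k+2)^2<1<d_1$.

\begin{corollary}
In this Cournot market, $W(\rho)=0$ if and only if \eqref{eq:cournot} holds and $\rho\geq\bar\rho$.
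\end{corollary}

Here $V>0$, so $\bar\rho$ is finite, although it is high in large markets. The smallest case is $n=7$ and $k=6$, with $\bar\rho\approx0.65$. Condition \eqref{eq:cournot} holds whenever $k^3\geq6(n+1)^2$, so a market share of order $n^{-1/3}$ suffices. The exit of laggards matters in this example. If the cost reduction is so small that all firms always produce, then $G_k(j)$ is decreasing in $j$, and Proposition \ref{P1}(ii) applies.

\section{Further Results}

\subsection{A Sharp Bound for Every Cost Function}

Proposition \ref{P2} fixes the product market and varies project costs. I now fix project costs and vary the product market.

\begin{proposition}[The guarantee provided by outsiders]\label{P3} $ $
\begin{enumerate}
\item For any partition with at least one outsider, every equilibrium satisfies
\[
P\geq\theta_1-\frac{K(\theta_1)}{C(\theta_1)}.
\]
In particular, $P\geq\theta_1/2$ if $C$ is convex.
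\item Fix any cost function $C$, any $\rho>0$, any $t\in(0,1)$ and any $n>k\geq2$. There are profit functions with $\theta_1=t$ such that, with one RJV of size $k$ and any budget satisfying Assumption \ref{A2}, every equilibrium has
\[
P\leq\theta_1-\frac{K(\theta_1)}{C(\theta_1)}+\frac{2\theta_1}{\sqrt k}.
\]
\end{enumerate}
\end{proposition}

The worst-case proportional loss is thus the ratio of average to marginal project cost on $[0,\theta_1]$. It equals one half if $C$ is linear on that interval. Since $n$ is arbitrary in (ii), a cap on the market share $k/n$ does not improve on the guarantee provided by a single outsider, unless the size of the RJV or the product market is restricted as well.

\subsection{Equilibrium Selection}

Following BLS, I have used pure equilibria as the benchmark under R\&D competition. Mixed equilibria can have less innovation, so one might suspect that the RJV merely selects a coordination failure that was possible anyway. The next result shows that it can do much more harm than that, even with only two members.

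\begin{proposition}[Loss relative to every competitive equilibrium]\label{P4}
Fix $n\geq3$, $\rho>0$ and $\varepsilon>0$. There are profit functions, a cost function and a budget with $\theta_1>1-\varepsilon$ such that the following holds. Compare any equilibrium with a single two-firm RJV to any equilibrium under R\&D competition. The innovation probability in the former is less than $\varepsilon$ times that in the latter, and the joint payoff of the two members is strictly higher.
\end{proposition}

In the example, an innovator's gain falls only when at least two rivals innovate as well. Under R\&D competition, this takes two independent successes. With the RJV, one success is enough, so that far less research is needed to discourage investment.

\subsection{Multiple RJVs}

Soft competition is the most robust case for RJVs in BLS, since it does not depend on financing conditions. BLS extend it to two equal RJVs that do not borrow. The last result identifies the number of RJVs at which it fails.

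\begin{proposition}[Soft competition with two and three RJVs]\label{P5} $ $
\begin{enumerate}
\item Suppose that the industry is partitioned into two RJVs of any sizes and that competition is soft for both sizes. Then some equilibrium has $P>\theta_1$.
\item Fix $\rho>0$ and $\varepsilon>0$. There is an industry with 36 firms and $\theta_1>1-\varepsilon$ in which competition is soft for every group size $j=2,\dots,36$, and in which every equilibrium with three RJVs of sizes 10, 12 and 14 has $P<\varepsilon$.
\end{enumerate}
\end{proposition}

In the industry of part (ii), any one of the three RJVs would admit an innovation-enhancing equilibrium if it formed alone. Each is also willing to pursue every project below $\theta_1$ if nobody else does. However, the second RJV is deterred by the third, the third by the first acting alone, and the first by the other two acting together. This cycle rules out every equilibrium with substantial investment. Competition in the example is soft only by a small margin for these three sizes, and I do not claim that 36 is the smallest possible number of firms.

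\section{Conclusion}

The sufficient conditions of BLS for an innovation-enhancing RJV extend to markets with outsiders, provided that a favorable equilibrium is played. When these conditions fail, outsiders offer only limited protection. A defensive RJV that gains less from leading than a lone innovator can profitably suppress almost all research, for suitable costs and budgets. When escaping competition is strictly more valuable than catching up, this is possible exactly when the interest rate is at least the threshold of BLS.

For the assessment of RJVs, neither a small market share nor evidence of financial constraints is therefore enough to rule out serious harm. In this model, an informative question is whether the members have more to gain from matching an outsider than from leading. Where several RJVs compete, assessing each one in isolation can also be misleading.

\appendix
\section{Proofs}

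Statements about equilibrium behavior at a project $\theta$ are understood to hold almost everywhere. I repeatedly use two consequences of Lemma \ref{L1}(i): If $r_s(\theta)>0$, then $g_s(\theta)\geq\lambda_sC(\theta)$. If $r_s(\theta)<1$, then $g_s(\theta)\leq\lambda_sC(\theta)$. In the constructions, I specify $c=(1+\rho)C$ only in part. Any cost function with the stated values will do.

\subsection{Proof of Lemma \ref{L1}}

(i) Fix the strategies of the other units and drop the index $s$. Up to a constant, the payoff is $U(r)=\int rg-F(x)$, where $F(x)=x+\rho\max\{x-kB,0\}$. Condition \eqref{eq:lambda} says that $\lambda\in[1,1+\rho]$ is a subgradient of the convex function $F$ at $x$.

I first construct a pure strategy $r^\circ$ and a number $\lambda$ that satisfy \eqref{eq:lambda} and
\begin{equation}\label{eq:point}
r^\circ=1\text{ where }g>\lambda C,\qquad r^\circ=0\text{ where }g<\lambda C.
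\end{equation}
Let $X(\lambda)=\int_{\{g>\lambda C\}}C$. This function is finite because $g$ is bounded. It is non-increasing and right-continuous, and its left limit at $\lambda$ is $\int_{\{g\geq\lambda C\}}C$. If $X(1)\leq kB$, take $\lambda=1$. If instead $X(1+\rho)\geq kB$, take $\lambda=1+\rho$. In both cases, let $r^\circ$ be the indicator of $\{g>\lambda C\}$. Otherwise, take the smallest $\lambda$ with $X(\lambda)\leq kB$. The left limit there is at least $kB$. We can therefore add an initial segment of $\{g=\lambda C\}$ to $\{g>\lambda C\}$ so that spending $x^\circ$ equals $kB$.

For any strategy $r$ with finite spending $x$,
\[
U(r^\circ)-U(r)=\int(r^\circ-r)(g-\lambda C)+\big[F(x)-F(x^\circ)-\lambda(x-x^\circ)\big].
\]
Both terms are non-negative. Hence $r$ is optimal if and only if both vanish, that is, if and only if $(r,\lambda)$ also satisfies \eqref{eq:lambda} and \eqref{eq:point}. The same identity shows that any pair satisfying these two conditions gives a best response. Condition \eqref{eq:point} is the best-response condition of the project game.

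(ii) An outsider's gain lies in $[d_n,d_1]$. It therefore invests fully below $\theta_n$ and spends at least $K(\theta_n)>B$. Thus $\lambda_s=1+\rho$, and it is inactive above $\theta_1$. If no unit were active at some $\theta<\theta_1$, its gain would be $d_1>c(\theta)$, a contradiction. So a pure equilibrium has coverage one below $\theta_1$.

(iii) By (i), it is an equilibrium for each firm $i$ to invest in $[0,\theta_i)$. The other claims follow from (ii).

(iv) A unit's lottery affects other units only through its investment probabilities $r_s$. By Jensen's inequality, the lottery gives the unit itself at most the payoff from $r_s$. In equilibrium, it gives at least the payoff from the pure strategy $r^\circ$ of part (i), which is optimal among all strategies. Hence these three payoffs coincide, and $r_s$ is a best response. \qed

\subsection{Proof of Lemma \ref{L2}}

The argument follows the method of Schmeidler (1973). It uses two facts from Aumann (1965, 1976). First, a uniformly bounded correspondence from $[0,1)$ to a Euclidean space, with Borel graph and non-empty closed values, has a non-empty, convex and compact integral. Here the integral is the set of integrals of its measurable selections. Second, if such correspondences have a common bound and depend upper hemicontinuously on a parameter at each $\theta$, then so do their integrals.

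Let $E(\theta,\lambda)$ be the set of equilibria of the project game with coverage at least $f(\theta,\lambda)$. It is non-empty by hypothesis, and its graph is Borel for each fixed $\lambda$. For each fixed $\theta$, its graph is closed because $f$ is lower semicontinuous in $\lambda$. Let $\bar G$ be the largest value of $G_{k_s}(j)$. Since an active unit has $C(\theta)\leq\bar G$, all coordinates of $C(\theta)E(\theta,\lambda)$ lie in $[0,\bar G]$. Hence
\[
S(\lambda)=\int_0^1C(\theta)E(\theta,\lambda)\,d\theta
\]
has non-empty, convex and compact values and a closed graph.

For a spending vector $x$ with coordinates in $[0,\bar G]$, let $T(x)$ be the set of $\lambda\in\Lambda$ that satisfy \eqref{eq:lambda} for all RJVs. This correspondence has the same properties. By Kakutani's theorem, there is a pair with $\lambda\in T(x)$ and $x\in S(\lambda)$. Take a measurable selection $r(\theta)\in E(\theta,\lambda)$ with spending $x$. Outsiders invest fully below $\theta_n$, so \eqref{eq:lambda} holds for them as well. By Lemma \ref{L1}(i), $r$ is an equilibrium. For $f=0$, the hypothesis holds by Nash's theorem. \qed

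\subsection{Proof of Lemma \ref{L3}}

Let $m=n-k$ and $c=c(\theta)$. If the RJV has intensity $q$ and exactly $i-1$ other outsiders succeed, an outsider gains
\[
h_i(q)=(1-q)d_i+qd_{k+i},\qquad i=1,\dots,m.
\]
This is non-increasing in $i$. Let $a(q)$ be the number of indices with $h_i(q)>c$, and let $b(q)$ be the number with $h_i(q)\geq c$. For $y\in[0,m]$, give outsider $i$ the intensity $p_i(y)=\min\{1,\max\{0,y-i+1\}\}$.

If $y\in[a(q),b(q)]$, all outsiders play best responses. Indeed, an active outsider faces at most $b(q)-1$ other successful outsiders, so it gains at least $c$. An outsider with $p_i(y)<1$ faces at least $a(q)$, so it gains at most $c$.

The correspondence $q\mapsto[a(q),b(q)]$ has a closed graph and non-empty convex values, as does the RJV's best response to $y$. Kakutani's theorem gives an equilibrium $(q,y)$ with $y\in[a(q),b(q)]$. If $q=1$ or $y\geq1$, its coverage is one and both claims hold. So suppose that $q<1$ and $y<1$. Then $a(q)=0$, which gives
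\begin{equation}\label{eq:h}
d_{k+1}\leq h_1(q)\leq c.
\end{equation}

(i) If $\lambda_vC(\theta)\leq V$, then \eqref{eq:h} shows that it is an equilibrium for the RJV to invest alone.

(ii) By (i), we may assume that $\lambda_vC(\theta)>V$. Since $c<d_1$, \eqref{eq:h} implies $q>0$. The RJV is therefore indifferent, so $V+y(D-V)=\lambda_vC(\theta)>V$. Hence $y>0$ and $D>V$. Now $y>0$ implies $b(q)\geq1$, so $h_1(q)=c$. This is \eqref{eq:mix} with $p=y$. \qed

\subsection{Proof of Proposition \ref{P1}}

(i) By Lemma \ref{L3}(i), we can apply Lemma \ref{L2} to the indicator of $\{\lambda_vC(\theta)<V\}$. It suffices to show that $\lambda_vC(\theta_1)<V$ in the resulting equilibrium. If $V>d_1$, this follows from $\lambda_vC(\theta_1)\leq d_1$.

Now let $\rho>\bar\rho$ and $B>\bar B(\rho)$, and suppose that $\lambda_vC(\theta_1)\geq V$. The inequality $\rho>\bar\rho$ means $V>C(\theta_1)$, so $\lambda_v>1$. Thus $x_v\geq kB>K(\theta_1)$, and the RJV is active on a set of positive measure above $\theta_1$. No outsider is active there, so its gain is $V<\lambda_vC(\theta)$. This is a contradiction.

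(ii) For $\theta<\theta_1$, the project game has an equilibrium with coverage one. This follows from Lemma \ref{L3}(i) if $V\geq d_1$, and from Lemma \ref{L3}(ii) if $V\geq D$. Apply Lemma \ref{L2} to the indicator of $\{\theta<\theta_1\}$. \qed

\subsection{Proof of Proposition \ref{P2}}

I prove (ii) first, so assume that $V<\min\{d_1,D\}$.

\emph{Lower bound.} Let $w$ be the claimed lower bound, and let $\theta<\theta_1$. Consider an equilibrium satisfying \eqref{eq:mix}, and put $z=\max\{p,q\}$. Since $\lambda_v\geq1$,
\[
d_1-z(d_1-d_{k+1})\leq c(\theta)\leq(1+\rho)\lambda_vC(\theta)\leq(1+\rho)\big[V+z(D-V)\big].
\]
Rearranging gives $z\geq w$, and coverage is at least $z$. By Lemma \ref{L3}(ii), every project game below $\theta_1$ thus has an equilibrium with coverage at least $w$. Lemma \ref{L2} gives $P^*\geq w\theta_1$.

\emph{Upper bound.} Fix $\delta\in(0,1/3)$. For $\eta>0$, write
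\[
\zeta=\frac{\eta}{d_1-d_2},\qquad \kappa_\eta=\max\left\{\frac1{1+\rho},\ \frac{V}{d_1-\eta}\right\}.
\]
Take $\eta\in(0,\delta)$ so small that
\begin{equation}\label{eq:small}
\zeta<1,\qquad \kappa_\eta<1,\qquad (\eta+\zeta)d_1<\delta d_n/4.
\end{equation}
This is possible because $d_1>d_2$ and $V<d_1$. Note that $d_1-\eta>d_2\geq d_n$. Choose a cost function with
\[
c(\theta)=d_n\theta/\delta\ \text{ on }[0,\delta],\qquad c(\delta+\eta)=d_1-\eta,\qquad c(1-\delta)=d_1.
\]
Then $\theta_n=\delta$ and $\theta_1=1-\delta$. Set $B=\frac34K(\theta_n)$, so that $(1+\rho)B=\frac38\delta d_n$ and Assumption \ref{A2} holds. Let $H=(\delta+\eta,1-\delta)$. Take any equilibrium with the RJV, and write $\kappa=\lambda_v/(1+\rho)$.

\emph{Step 1: Projects with an active outsider.} Suppose that outsider $i$ is active at $\theta\in H$. Then
\[
d_1-\eta<c(\theta)\leq g_i(\theta)\leq d_1-(d_1-d_2)\Pr(J_i(\theta)>0),
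\]
so $\Pr(J_i(\theta)>0)\leq\zeta$. It follows that $r_v(\theta)\leq\zeta<1$ and that coverage is at most $r_i(\theta)+\zeta$. If a second outsider is active, the same argument applied to that firm gives $r_i(\theta)\leq\zeta$. If not, $r_v(\theta)<1$ implies $V+r_i(\theta)(D-V)\leq\kappa c(\theta)\leq\kappa d_1$. In either case, coverage is at most
\[
\zeta+\max\left\{\zeta,\ \frac{\kappa d_1-V}{D-V}\right\}.
\]

\emph{Step 2: $\kappa\leq\kappa_\eta$.} Suppose not. Then $\lambda_v>1$, so $x_v\geq kB$ and $(1+\rho)x_v\geq\frac34\delta d_n$. Moreover, $\kappa c(\theta)>V$ for all $\theta>\delta+\eta$. The RJV is therefore active at such a project only if an outsider is. In that case $\theta\in H$, and $r_v(\theta)\leq\zeta$ by Step 1. Using \eqref{eq:small},
\[
(1+\rho)x_v\leq\tfrac12\delta d_n+\eta d_1+\zeta d_1<\tfrac34\delta d_n,
\]
which is a contradiction.

\emph{Step 3: The innovation probability.} By Step 2, $\lambda_v<1+\rho$, so $x_v\leq kB$. Since $c\geq d_n$ above $\delta$, we have $\int_\delta^1r_v\leq(1+\rho)kB/d_n\leq k\delta$. Where no outsider is active, coverage equals $r_v$. Together with Step 1, this gives
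\begin{equation}\label{eq:upper}
P\leq\delta+\eta+k\delta+\zeta+\max\left\{\zeta,\ \frac{\kappa_\eta d_1-V}{D-V}\right\}
\end{equation}
in every equilibrium. As $\eta\to0$, the right-hand side tends to $(k+1)\delta+Z/(D-V)$. Letting $\delta\to0$ completes the proof of (ii).

\emph{Proof of (i).} Clearly (c) implies (b). If (a) fails, then either $V\geq\min\{d_1,D\}$, or $V<\min\{d_1,D\}$ and $Z>0$. In the first case, $W(\rho)\geq1$ by Proposition \ref{P1}(ii). In the second, $W(\rho)>0$ by the lower bound. So (b) implies (a).

Now assume (a), so that $Z=0$. By \eqref{eq:upper}, taking first $\delta$ and then $\eta$ small gives $\theta_1>1-\varepsilon$ and $P<\varepsilon$ in every equilibrium. It remains to compare payoffs. The RJV can choose not to invest, and profits are non-negative. Its equilibrium payoff is therefore at least $k\pi_0(0)(1-P)$, which tends to $k\pi_0(0)$.

In a pure equilibrium under R\&D competition, exactly one firm invests at each $\theta\in H$, because $d_2<c(\theta)<d_1$. Its profit net of the project cost is $\pi_I(1)-c(\theta)\leq\pi_0(0)+\eta$, and every other firm earns $\pi_0(1)$. Outside $H$, no firm earns more than $\pi_I(1)$. Each firm's total cost is $\int r_ic-\rho B$, with $\rho B\leq\delta d_n$. The joint payoff of any $k$ firms is thus at most
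\[
\pi_0(0)+\eta+(k-1)\pi_0(1)+(2\delta+\eta)k\pi_I(1)+k\delta d_n.
\]
This tends to $\pi_0(0)+(k-1)\pi_0(1)$. By \eqref{eq:def} and Assumption \ref{A1}(iii), $\pi_0(1)<\pi_0(0)$. The limit is therefore strictly below $k\pi_0(0)$, which proves (c). \qed

\subsection{Proof of Proposition \ref{P3}}

(i) Let $i$ be an outsider, and let $\theta<\theta_1$. Either $r_i(\theta)=1$, or
\[
d_1\Pr(J_i(\theta)=0)\leq g_i(\theta)\leq c(\theta).
\]
In both cases, coverage is at least $1-C(\theta)/C(\theta_1)$. Integrating gives the bound. If $C$ is convex, then $K(\theta_1)\leq\theta_1C(\theta_1)/2$.

(ii) Let $M=c(t)$ and $\eta=1/\sqrt k$. Set
\begin{align*}
\pi_0(0)&=\eta M, & \pi_0(j)&=0\quad(j\geq1),\\
\pi_I(1)&=(1+\eta)M, & \pi_I(j)&=\eta M\quad(j\geq2).
\end{align*}
Then $d_1=M$ and $d_j=\eta M$ for $j\geq2$. Hence Assumption \ref{A1} holds and $\theta_1=t$. Further, $G_k(0)=0$ and $G_k(j)=M/\eta$ for $j\geq1$. So the RJV is active only where an outsider is, and nobody is active above $t$.

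For $\theta<t$, let $z=C(\theta)/C(t)$. I claim that coverage is at most $1-z+2\eta$. This is trivial if $z\leq\eta$, so let $z>\eta$. If the RJV is active, then so is some outsider, whose gain is at most $[1-r_v(\theta)(1-\eta)]M$ and at least $zM$. Therefore
\[
r_v(\theta)\leq\frac{1-z}{1-\eta}\leq1-z+\eta<1.
\]
As $r_v(\theta)<1$, we have $(M/\eta)\Pr(J_v(\theta)>0)\leq\lambda_vC(\theta)\leq M$. So the probability that some outsider succeeds is at most $\eta$. This proves the claim, and integrating over $[0,t)$ gives the result. \qed

\subsection{Proof of Proposition \ref{P4}}

Let firms 1 and 2 be the members. For $\eta\in(0,1/4]$, set
\begin{gather*}
\pi_0(0)=2+\eta,\qquad \pi_0(j)=0\quad(j\geq1),\\
\pi_I(1)=6+\eta,\qquad \pi_I(2)=4,\qquad \pi_I(j)=3\quad(j\geq3).
\end{gather*}
Then $d_1=d_2=4$ and $d_j=3$ for $j\geq3$, and Assumption \ref{A1} holds. An outsider's gain is $4-\Pr(J_i\geq2)$. For the RJV, $G_2(0)=4-2\eta$ and $G_2(j)=6$ for $j\geq1$. Choose
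\[
c(\eta)=4-2\eta,\qquad c(1/2)=4-\eta,\qquad c(1-\eta)=4,\qquad B=K(\theta_n)/4.
\]
Thus $\theta_n<\eta$ and $\theta_1=1-\eta$.

\emph{With the RJV.} The RJV's gain always exceeds $d_n=3$. It therefore invests fully below $\theta_n$, spends more than $2B$ and has $\lambda_v=1+\rho$. At $\theta>\eta$, we have $c(\theta)>G_2(0)$, so the RJV is active only if some outsider is. Hence nobody is active above $\theta_1$.

For $\theta\in(\eta,\theta_1)$, an active outsider requires $4-r_v(\theta)\geq c(\theta)>4-2\eta$. So $r_v(\theta)\leq2\eta<1$ in any case. This implies
\[
4-2\eta+(2+2\eta)\Pr(J_v(\theta)>0)\leq c(\theta)<4,
\]
and thus $\Pr(J_v(\theta)>0)\leq\eta$. Coverage above $\eta$ is at most $3\eta$, so $P\leq4\eta$. As the RJV can choose not to invest, its payoff is at least $2\pi_0(0)(1-4\eta)$.

\emph{Under R\&D competition.} Here $J_i$ is a sum of independent Bernoulli variables. Conditioning on the first success shows that $\Pr(J_i\geq2)\leq\Pr(J_i\geq1)^2$. Let $\theta\in(\eta,1/2)$. If $r_1(\theta)<1$, then $4-\Pr(J_1\geq2)\leq c(\theta)<4-\eta$, so $\Pr(J_1\geq1)\geq\sqrt\eta$. If $r_1(\theta)=1$, then $\Pr(J_2\geq1)=1$. In both cases,
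\begin{equation}\label{eq:sqrt}
\max\{\Pr(J_1\geq1),\ \Pr(J_2\geq1)\}\geq\sqrt\eta.
\end{equation}
Every equilibrium therefore has $P\geq\sqrt\eta/4$, and the ratio of the two innovation probabilities is at most $16\sqrt\eta$.

The payoff of firm $i$ is $\int[\pi_0(0)\Pr(J_i=0)+r_i(g_i-c)]+\rho B$. We have $\int r_i(g_i-c)\leq\int\max\{4-c,0\}\leq6\eta$ and $\rho B\leq\eta$. By \eqref{eq:sqrt}, firms 1 and 2 jointly obtain at most
\[
2\pi_0(0)-\pi_0(0)\sqrt\eta/4+14\eta.
\]
For small $\eta$, this is strictly less than $2\pi_0(0)(1-4\eta)$, and all claims follow. \qed

\subsection{Proof of Proposition \ref{P5}}

(i) Let $\theta$ satisfy $c(\theta)<\min_sG_{k_s}(0)$. For any $\lambda\in\Lambda$, each RJV wants to invest if the other does not. If one of them weakly prefers not to join the other, it is an equilibrium for the other to invest alone. Otherwise, it is an equilibrium for both to invest. Apply Lemma \ref{L2} to the indicator of these projects. Their measure exceeds $\theta_1$ because competition is soft.

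(ii) \emph{The industry.} Let $\eta\in(0,1/24]$, $\tau=\eta^2$ and $\sigma=\eta^3$. Define $L_0,\dots,L_{35}$ by
\[
\begin{array}{c|ccccccc}
j&0&1&10&11&12&13&14\\\hline
L_j&0&21&22&49&50+2\tau&69&70+\tau
\end{array}
\]
\[
\begin{array}{c|ccccccc}
j&21&22&23&24&25&26&35\\\hline
L_j&71&72&91+\tau&92-\tau&119+2\tau&119.5&141
\end{array}
\]
and by $L_j=L_{j-1}$ for all other $j$. This sequence is non-decreasing. Let
\[
d_1=1680+5\sigma,\qquad d_2=\dots=d_9=1000,\qquad d_{10}=\dots=d_{36}=189+\sigma.
\]
Set $\pi_0(j)=141-L_j$ and $\pi_I(j)=\pi_0(j-1)+d_j$. Both functions are non-negative and non-increasing, and $\pi_I(36)=189+\sigma>\pi_0(0)$. So Assumption \ref{A1} holds. Choose
\[
c(\eta)=1680,\qquad c(1-\eta)=d_1,\qquad B=K(\theta_{36})/15.
\]
Then $\theta_1=1-\eta$, and Assumption \ref{A2} holds.

\emph{Competition is soft.} We have $G_j(0)=j(d_j-L_{j-1})$. For $j\in\{10,12,14\}$, this equals $1680+j\sigma>d_1$. For the other sizes, the following lower bounds give $G_j(0)\geq1728>d_1$:
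\[
\begin{array}{c|ccccccc}
j&2\text{--}9&11&13&15\text{--}23&24\text{--}25&26\text{--}35&36\\\hline
d_j-L_{j-1}\geq&979&167&138&117&97&69&48
\end{array}
\]

\emph{The project game.} Label the RJVs $1,2,3$, with $k_1=10$, $k_2=12$ and $k_3=14$. For these sizes,
\[
G_{k_s}(j)/k_s=189+\sigma-(L_{j+k_s-1}-L_j).
\]
Inserting the values of $L$ gives the following table of $(G_{k_s}(j)-1680)/k_s-\sigma$. The columns list the other RJVs that succeed.
\[
\begin{array}{c|ccccccc}
&\text{none}&\{1\}&\{2\}&\{3\}&\{1,2\}&\{1,3\}&\{2,3\}\\\hline
s=1&0&&2\tau&0&&&-1/2\\
s=2&0&0&&-\tau&&-\tau&\\
s=3&0&-\tau&0&&0&&
\end{array}
\]
All gains are at least $1675>d_{36}$. In any equilibrium, each RJV therefore invests fully below $\theta_{36}$, exceeds its budget and has $\lambda_s=1+\rho$.

Fix $\theta\in(\eta,1-\eta)$, and write $p_s=r_s(\theta)$ and $\sigma_s=\sigma-(c(\theta)-1680)/k_s$. Since $0<c(\theta)-1680<5\sigma$, we have $\sigma_s\in(\sigma/2,\sigma)$. The net gains per member, $N_s=(g_s(\theta)-c(\theta))/k_s$, are
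\begin{align*}
N_1&=\sigma_1+2\tau p_2(1-p_3)-p_2p_3/2,\\
N_2&=\sigma_2-\tau p_3,\\
N_3&=\sigma_3-\tau p_1(1-p_2).
\end{align*}

\emph{All intensities are small.} First, $p_3>\eta/2$. Otherwise $N_2>0$, so $p_2=1$. This gives $N_3>0$ and $p_3=1$, a contradiction.

Second, $p_1>0$. Otherwise $N_3>0$, so $p_3=1$, $N_2<0$ and $p_2=0$. This gives $N_1>0$ and $p_1=1$, a contradiction. Hence $N_1\geq0$, which implies $p_2p_3/2\leq\sigma+2\tau\leq3\eta^2$. Therefore $p_2\leq12\eta\leq1/2$.

Third, $p_3>0$ implies $N_3\geq0$. Thus $p_1(1-p_2)\leq\eta$, and so $p_1\leq2\eta<1$.

Finally, $p_1<1$ implies $N_1\leq0$, which requires $p_2>0$. Hence $N_2\geq0$, and so $p_3\leq\eta$.

Coverage on $(\eta,1-\eta)$ is thus at most $15\eta$, and every equilibrium has $P\leq17\eta$. Taking $\eta<\varepsilon/17$ completes the proof. \qed

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}}
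\item Aumann, R.~J. (1965): ``Integrals of set-valued functions,'' \emph{Journal of Mathematical Analysis and Applications}, 12, 1--12.
\item Aumann, R.~J. (1976): ``An elementary proof that integration preserves uppersemicontinuity,'' \emph{Journal of Mathematical Economics}, 3, 15--18.
\item Avenhaus, R., B.~von Stengel, and S.~Zamir (2002): ``Inspection games,'' in \emph{Handbook of Game Theory with Economic Applications}, vol.~3, Elsevier.
\item Beath, J., Y.~Katsoulacos, and D.~Ulph (1989): ``Strategic R\&D policy,'' \emph{Economic Journal}, 99, 74--83.
\item Brunner, P., I.~Letina, and A.~Schmutzler (2022): ``Research joint ventures: The role of financial constraints,'' arXiv:2207.04856v1.
\item Brunner, P., I.~Letina, and A.~Schmutzler (2024): ``Research joint ventures: The role of financial constraints,'' \emph{European Economic Review}, 165, 104742.
\item Cabral, L. (2002): ``Increasing dominance with no efficiency effect,'' \emph{Journal of Economic Theory}, 102, 471--479.
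\item d'Aspremont, C. and A.~Jacquemin (1988): ``Cooperative and noncooperative R\&D in duopoly with spillovers,'' \emph{American Economic Review}, 78, 1133--1137.
\item Dixit, A. and C.~Shapiro (1986): ``Entry dynamics with mixed strategies,'' in \emph{The Economics of Strategic Planning}, ed.\ by L.~G. Thomas, Lexington Books.
\item Duso, T., L.-H. R\"oller, and J.~Seldeslachts (2014): ``Collusion through joint R\&D: An empirical assessment,'' \emph{Review of Economics and Statistics}, 96, 349--370.
\item Kamien, M.~I., E.~Muller, and I.~Zang (1992): ``Research joint ventures and R\&D cartels,'' \emph{American Economic Review}, 82, 1293--1306.
\item Kamien, M.~I. and I.~Zang (1993): ``Competing research joint ventures,'' \emph{Journal of Economics and Management Strategy}, 2, 23--40.
\item Katz, M.~L. (1986): ``An analysis of cooperative research and development,'' \emph{RAND Journal of Economics}, 17, 527--543.
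\item Letina, I. (2016): ``The road not taken: Competition and the R\&D portfolio,'' \emph{RAND Journal of Economics}, 47, 433--460.
\item Letina, I., A.~Schmutzler, and R.~Seibel (2024): ``Killer acquisitions and beyond: Policy effects on innovation strategies,'' \emph{International Economic Review}, 65.
\item Motta, M. and S.~Shelegia (2021): ``The `kill zone': Copying, acquisition and start-ups' direction of innovation,'' CEPR Discussion Paper 16151.
\item Poyago-Theotoky, J. (1995): ``Equilibrium and optimal size of a research joint venture in an oligopoly with spillovers,'' \emph{Journal of Industrial Economics}, 43, 209--226.
\item Schmeidler, D. (1973): ``Equilibrium points of nonatomic games,'' \emph{Journal of Statistical Physics}, 7, 295--300.
\item Sovinsky, M. (2022): ``Do research joint ventures serve a collusive function?'' \emph{Journal of the European Economic Association}, 20, 430--475.
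\item Wiethaus, L. (2005): ``Excess absorptive capacity and the persistence of monopoly,'' Working paper, University of Hamburg.
\end{list}

\end{document}
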